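# Sharp stability exponents in balanced strategic clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a network always be divided into $k$ large clusters that no node much wants to leave? And does the answer depend on the utility of the nodes? We study these questions, for fixed $k$, under the three utilities considered by Stoica and Papadimitriou. We require every cluster to hold a fixed fraction $\delta<1/k$ of the nodes, and we measure instability by the number of extra neighbors a node must be credited with in order to stay. Let $n$ be the number of nodes and $d$ the average degree.

For the degree utility and $k$ a prime power, credit $O((d\log n)^{1/3})$ always suffices, and the exponent $1/3$ is optimal. For the modified fractional and closeness utilities, and every $k\ge2$, credit of order $\sqrt{\deg(v)+d}$ can be necessary, so in the worst case a random clustering is optimal up to a factor $\sqrt{\log n}$. For the degree utility and prime-power $k$, we also determine how fine the cluster structure of a graph must be to guarantee a stable balanced clustering that cuts few edges. For the other two utilities, no degree of fineness guarantees this.

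## 1 INTRODUCTION

A clustering of people is of little use if they will not stay where they are put. Stoica and Papadimitriou [15] model this by a *clustering game*, in which each node of a graph chooses one of $k$ clusters. They consider three utilities. Each has the form $\deg_C(v)/\pi(v,C)$, where $\deg_C(v)$ is the number of neighbors of $v$ in the cluster $C$:

- the *degree utility* $D$, with $\pi=1$;
- the *modified fractional utility* mfu, with $\pi=|C\setminus\{v\}|$;
- the *closeness utility* cls, with $\pi=\sum_{u\in C}\mathrm{dist}_G(v,u)$.

In their experiments with mfu and cls, selfish play always ends in an equilibrium with roughly equal clusters. They ask how much quality is lost to strategic behavior, and which utility loses least.

We take up these questions in the worst case. The clustering with all nodes together is an equilibrium that cuts no edges, so some balance must be required. Fix $k\ge2$ and $0<\delta<1/k$, and call a $k$-clustering *$\delta$-balanced* if every cluster has at least $\delta n$ nodes.

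Exact balanced equilibria need not exist, as a star shows. We therefore say that a node $v$ in cluster $C$ is *content with credit $\tau$* if
$$\frac{\deg_C(v)+\tau}{\pi(v,C)}\ \ge\ \frac{\deg_{C'}(v)}{\pi(v,C')}\qquad\text{for every other cluster }C'.$$
A clustering is *stable with credit $\tau$*, where $\tau$ may depend on the node, if all nodes are content. Credit zero gives a pure Nash equilibrium.

Throughout, graphs are simple, with $n$ nodes, $m$ edges and average degree $d=2m/n\ge1$. For cls they are connected. The *stability exponent* of a utility is the least $\alpha$ such that every large graph has a $\delta$-balanced clustering that is stable with credit $(\deg(v)+d)^\alpha(\log n)^{O(1)}$.

### 1.1 Our contributions

**A cube-root law.** A random clustering leaves a node short by about the square root of its degree. For the degree utility one can do polynomially better. When $k$ is a prime power, credit $O((d\log n)^{1/3})$ suffices for every node, however large its degree (Theorem 3.1). The clustering can also split any fixed number of demographic groups almost evenly. A matching construction shows that the stability exponent is exactly $1/3$ for these $k$ (Theorem 4.1(a)).

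**Comparing utilities.** For mfu and cls the stability exponent is exactly $1/2$, for every $k\ge2$ (Theorem 4.1(b),(c)). These utilities penalize large clusters, so one might expect them to favor balance. In the worst case they make it harder to sustain.

**The stability-quality trade-off.** Take the degree utility, prime-power $k$, and credit $O(\gamma)$ with $(d\log n)^{1/3}\le\gamma\le d$. Suppose that cutting a fraction $\varphi$ of the edges breaks the graph into parts, each holding at most a $1/R$ share of the nodes and edges. Then some stable balanced clustering cuts at most a fraction $2\varphi+O(d/(\gamma R))$. The threshold $R\approx d/\gamma$ is the right one. For mfu and cls, no value of $R$ suffices (Theorem 5.1).

## 2 RELATED WORK

The modified fractional utility has mostly been studied with an unrestricted number of clusters [5, 10]. Its equilibria with a prescribed number of clusters are essentially Olsen's community structures [11]. Bazgan, Chlebíková and Dallard [2] found graphs with no exact such structure for $k=2$.

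For the degree utility, the closest work is by Li, Micha, Nikolov and Shah [7]. They use discrepancy theory to obtain equal-size clusters with envy $O(\sqrt{(n/k)\log k})$; see [4, 13] for later developments. In graph theory, the subject appears as internal partitions [1] and as bisections under degree constraints [3]. Ma and Wu [8] showed that every graph has a bisection in which each node keeps a fraction $1/4-o(1)$ of its neighbors.

Our existence proof is a min-max argument in the tradition of Lusternik and Schnirelmann, and it borrows several ideas:

- Its topological input is the Borsuk–Ulam theorem of Özaydin [12] and Volovikov [17].
- Lemma 3.1 is an analog of the interlacing inequality of Mazurowski and Zhou [9] for half-volume min-max values.
- Lemma 3.2 plays the role of a Morse index bound [6].
- The use of a varying penalty is in the spirit of Struwe's monotonicity trick [16].

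Our lower bounds use the Hadamard set system from discrepancy theory [14].

## 3 BALANCED EQUILIBRIA AND THE DEGREE UTILITY

Under $D$, the number of uncut edges is a potential function, but all of its local maxima may be unbalanced. We look at saddle points instead. Symmetry supplies a descending sequence of $M$ min-max levels. Two consecutive levels must be close, and this yields a nearly balanced saddle point at a cost of about $d/M$ per node. Only $O(M)$ nodes are undecided there, so rounding costs about $\sqrt M$. The two costs meet at $d^{1/3}$.

**Theorem 3.1.** *Fix a prime power $k$, an integer $g\ge1$ and $\eta>0$. Let $G$ be a sufficiently large graph, let $V_1,\dots,V_g$ be sets of nodes, and let*
$$\min\{(d\log n)^{1/3},\sqrt d\}\le\gamma\le d .$$
*There is a $k$-clustering $C_1,\dots,C_k$ such that:*

*(a) It is stable for $D$ with credit $O(\gamma)$.*

*(b) $\big||C_a\cap V_j|-|V_j|/k\big|\le\eta n$ for all $a$ and $j$.*

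*The implied constants depend only on $k,g,\eta$.*

Taking $V_1$ to be all nodes and $\eta=1/k-\delta$ gives a $\delta$-balanced clustering.

*Proof.* Write $k=q^r$ with $q$ prime, and label the clusters by the group $\mathbb G=(\mathbb Z/q)^r$. A *fractional clustering* $x$ gives each node $v$ a probability vector $x_v\in\mathbb R^k$. These points form a polytope $P$, on which $\mathbb G$ acts by translating labels. A node is *undecided* if $x_v$ is not a standard basis vector.

Let $W\subset\mathbb R^k$ be the space of vectors with coordinate sum zero. The imbalance of $x$ is the equivariant map
$$b(x)=\Big(\sum_{v\in V_j}\big(x_v-\tfrac1k\mathbf 1\big)\Big)_{j\le g}\in W^g .$$
Set
$$M=\lceil d/\gamma\rceil,\qquad N=(k-1)gM,\qquad s=2(N+1+kg),\qquad \lambda=\sqrt{2s}.$$
For $t\ge0$ define the $\mathbb G$-invariant potential
$$F_t(x)=\sum_{\text{edges }uv}\langle x_u,x_v\rangle+\frac\lambda2\sum_v|x_v|^2-\frac t2|b(x)|^2 .$$

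All maps below are continuous. A *family* is an equivariant map $f:X\to P$, where $X$ is a finite simplicial complex of dimension at most $N$ on which $\mathbb G$ acts freely and simplicially. It has *rank $j$* if every equivariant map $X\to W^j$ has a zero. Rank $0$ means that $X$ is nonempty, and rank $j$ implies all smaller ranks.

We use the following theorem [12, 17]: an $(N-1)$-connected finite free $\mathbb G$-complex has no equivariant map to an $(N-1)$-sphere on which no point is fixed by all of $\mathbb G$. The unit sphere of $W^{gM}$ is such a sphere. The join $X^*$ of $N+1$ copies of $\mathbb G$ is such a complex, of dimension $N$. Hence every family defined on $X^*$ has rank $gM$.

For $0\le j\le gM$ put
$$c_j(t)=\sup\Big\{\min_X F_t\circ f:\ f \text{ a family of rank } j\Big\}.$$
These levels are nonincreasing in $j$. They lie in $[0,\,m+\lambda n/2]$, where the lower bound comes from the constant map to the center of $P$.

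**Lemma 3.1.** *If $j+g\le gM$, then $c_j(t)\ge c_{j+g}(0)$ for all $t\ge0$.*

*Proof.* Let $f:X\to P$ have rank $j+g$, and let $\varepsilon>0$. Subdivide $X$ barycentrically until $|b\circ f|\le\varepsilon$ on every closed simplex that contains a zero of $b\circ f$. Let $Y$ be the union of these simplices.

An equivariant map $\psi:Y\to W^j$ extends equivariantly to $X$, by Tietze's theorem and averaging over $\mathbb G$. The map $(\psi,b\circ f)$ has a zero, and that zero lies in $Y$. So $f|_Y$ has rank $j$. On its image $F_t\ge F_0-t\varepsilon^2/2$. Now let $\varepsilon\to0$. □

Let $P_s$ be the set of points with fewer than $s$ undecided nodes. It is a union of faces of $P$.

**Lemma 3.2.** *If $f:X\to P$ is a family with $F_t\circ f>c$, then there is a family $f':X\to P_s$ with $F_t\circ f'>c$.*

*Proof.* Let $\sigma$ be a face of $P$ not contained in $P_s$. Write $\mathrm{dir}\,\sigma$ for its space of directions. Interiors of faces are relative.

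*Convex directions.* Choose $s$ nodes that are undecided in the interior of $\sigma$. For each, choose a unit vector in $\mathrm{dir}\,\sigma$ that moves only that node. In these coordinates the Hessian of $F_t$ is $H+\lambda I-tH'$, where the entries of $H$ lie in $[-1,1]$ and $H'$ has rank at most $kg$.

Since $\operatorname{tr}H^2\le s^2$, at most $s^2/\lambda^2=s/2$ eigenvalues of $H$ are $\le-\lambda$. So the Hessian is positive definite on a subspace $U\subset\mathrm{dir}\,\sigma$ of dimension $s/2-kg=N+1$. This is an open condition on $U$. We may therefore take $U$ generic, so that every face $\rho$ of $\sigma$ satisfies either $U\cap\mathrm{dir}\,\rho=0$ or $U+\mathrm{dir}\,\rho=\mathrm{dir}\,\sigma$.

*Slices.* Call the sets $(x+U)\cap\sigma$, for $x\in\sigma$, slices. We claim that a slice missing the interior of $\sigma$ is a single point.

Otherwise, take $x$ in the relative interior of the slice, and let $\rho$ be the smallest face containing $x$. The slice lies in $\rho$, so $U\cap\mathrm{dir}\,\rho\ne0$ and hence $U+\mathrm{dir}\,\rho=\mathrm{dir}\,\sigma$. For an interior point $x'$ of $\sigma$, write $x'-x=u+w$ with $u\in U$ and $w\in\mathrm{dir}\,\rho$. For small $\theta>0$, the point
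$$x+\theta u=(1-\theta)\Big(x-\frac{\theta}{1-\theta}w\Big)+\theta x'$$
lies both in the slice and in the interior of $\sigma$, a contradiction.

*Pushing to the boundary.* Let $\Phi=F_t+\varepsilon\sum_{v,a}x_v(a)\log x_v(a)$ with $\varepsilon>0$. This function is strictly convex on slices, and its inward derivative at the boundary of $\sigma$ is $-\infty$. So each slice meeting the interior has a unique minimizer, its *center*, and the center is interior. By the implicit function theorem it depends smoothly on the slice. The centers thus form a smooth submanifold $\Sigma$ of the interior, of codimension $N+1$.

Move each point of $\sigma\setminus\Sigma$ straight away from the center of its slice until it reaches $\partial\sigma$, keeping $\partial\sigma$ fixed. This is a deformation of $\sigma\setminus\Sigma$ onto $\partial\sigma$. It is continuous at one-point slices too, because nearby slices are small. By convexity it never decreases $\Phi$, so it decreases $F_t$ by at most $\varepsilon n\log k$.

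*Conclusion.* Let $\Omega=\{x\in P:F_t(x)>c\}$. Consider a map into $\Omega$ from a ball of dimension at most $N$, whose boundary is sent into $P_s$. Treat the faces $\sigma\not\subset P_s$ in order of decreasing dimension.

When $\sigma$ is reached, the preimage of its interior is open. By general position, we can perturb the map on this open set so that it misses $\Sigma$. The perturbation can be arbitrarily small and can tend to zero at the boundary of the set. Then we push to $\partial\sigma$. By compactness, everything stays in $\Omega$ if the perturbation and $\varepsilon$ are small enough. After all faces are treated, the ball has been deformed into $P_s$ within $\Omega$, with its boundary fixed.

Apply this to the simplices of $X$ in order of increasing dimension. The action is free, so we can deform one simplex in each orbit, copy the deformation by $\mathbb G$, and extend it equivariantly by the homotopy extension property. The result is $f'$. □

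We return to the theorem. Put
$$B=\frac{\eta n}2,\qquad T=\frac{2(m+\lambda n)}{MB^2},\qquad c^*=c_{gM}(0),$$
$$\mathcal K=\{x\in P_s:\ |b(x)|\le B,\ \ F_0(x)\ge c^*-1\}.$$
Call $x$ *stationary* for $F_t$ if $\langle\nabla F_t(x),x'-x\rangle\le0$ for all $x'\in P$. We claim that some $x\in\mathcal K$ is stationary for some $t\in[0,T]$.

Suppose not. Let $\Psi_t(x)$ be the point of $P$ nearest to $x+\mu\nabla F_t(x)$. For a small fixed $\mu>0$, this equivariant map never decreases $F_t$, and it strictly increases $F_t$ at nonstationary points. By compactness, the increase is at least some $\beta>0$ on $\mathcal K\times[0,T]$. Choose $h>0$ with $T/h$ an integer and $hB^2/2\le\beta$.

Let $j\le g(M-1)$, $0\le t\le T-h$ and $0<\varepsilon<1$. By Lemma 3.2 there is a family $f$ of rank $j$ in $P_s$ on which $F_{t+h}>c_j(t+h)-\varepsilon$. By Lemma 3.1, $F_0\ge F_{t+h}>c^*-1$ on this family. So each of its points $x$ falls into one of two cases:

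- $x\in\mathcal K$, and then $F_t(\Psi_t(x))\ge F_t(x)+\beta\ge F_{t+h}(x)+hB^2/2$;
- $|b(x)|>B$, and then $F_t(\Psi_t(x))\ge F_t(x)\ge F_{t+h}(x)+hB^2/2$.

Using the family $\Psi_t\circ f$ and letting $\varepsilon\to0$, we get $c_j(t)\ge c_j(t+h)+hB^2/2$. Summing over $t=0,h,\dots,T-h$ and applying Lemma 3.1 gives
$$c_j(0)\ \ge\ c_j(T)+TB^2/2\ \ge\ c_{j+g}(0)+TB^2/2 .$$
Summing over $j=0,g,\dots,g(M-1)$ gives $c_0(0)\ge MTB^2/2=m+\lambda n$. This contradicts $c_0(0)\le m+\lambda n/2$ and proves the claim.

Let $x\in\mathcal K$ be the stationary point. If $x_v(a)>0$, then $a$ is a largest coordinate of the gradient at $v$. Hence, for every label $a'$,
$$\sum_{u\sim v}x_u(a')-\sum_{u\sim v}x_u(a)\ \le\ \lambda+2gTB=O\big(\sqrt M+d/M\big).\tag{1}$$

Now let each node $v$ independently choose its cluster from the distribution $x_v$. Fewer than $s$ of these choices are random. By Hoeffding's inequality and a union bound, with probability at least $3/4$ every $\deg_{C_a}(v)$ is within
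$$\min\big\{s,\sqrt{s\log(8kn)}\big\}\tag{2}$$
of its mean.

We have $M\le2d/\gamma$. The hypothesis on $\gamma$ therefore gives $M\le2\gamma$ or $M\log n\le2\gamma^2$. In either case (1) and (2) are $O(\gamma)$, which proves (a). Rounding changes each $|C_a\cap V_j|$ by less than $s=O(n^{2/3})$, which is at most $\eta n/2$ for large $n$. This proves (b). □

## 4 COMPARING UTILITIES THROUGH STABILITY

We now show that the cube root cannot be improved, and that mfu and cls do not attain it. In this section, constants depend only on $k$ and $\delta$.

**Theorem 4.1.** *For every $k\ge2$ and $0<\delta<1/k$ there is $c>0$ such that:*

*(a) There are graphs with $d$ arbitrarily large and $n=O(d^{5/3})$ in which no $\delta$-balanced $k$-clustering is stable for $D$ with credit $c(\deg(v)+d)^{1/3}$.*

*(b) There are graphs of diameter two with $d$ arbitrarily large and $n=O(d^2)$ in which no $\delta$-balanced $k$-clustering is stable for mfu, or for cls, with credit $c(\deg(v)+d)^{1/2}$.*

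*(c) Every sufficiently large connected graph has a $k$-clustering, with cluster sizes differing by at most one, that is stable for all three utilities with credit $O(\sqrt{\deg(v)\log n})$.*

In both constructions, balance forces many classes of nodes to be indifferent among the clusters. To stay indifferent, the classes must lean against any outside nodes attached to them. We attach outside nodes in such a way that some of them must then want to leave.

*Proof.* Put $\kappa=\lceil1/\delta\rceil$, and consider a $\delta$-balanced clustering. Let $p_a=1/k$ for $D$, and let $p_a=|C_a|/n$ for mfu and cls. In both cases $\delta\le p_a\le1-\delta$. For a node $v\in C_a$ and a set of nodes $K$, define vectors in $\mathbb R^k$:
$$y_v=\frac{e_a}{p_a}-\mathbf 1,\qquad z(K)=\sum_{u\in K}y_u,\qquad h_v=\sum_{u\sim v}y_u .$$
All of them have mean zero under the weights $p$, and $h_v(a)=\deg_{C_a}(v)/p_a-\deg(v)$. We write $\|\cdot\|$ for the maximum norm.

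If $v\in C_a$ is content with credit $\tau\ge1$, then
$$h_v(a)\ \ge\ \max_{a'}h_v(a')-3\kappa\tau\ \ge\ -3\kappa\tau,\tag{3}$$
provided, in the case of cls, that the graph has diameter two. For $D$ this is immediate.

For the other two utilities, let $i,i'$ be the numbers of neighbors of $v$ in $C_a,C_{a'}$. Let $\nu=|C_a|-1$ and $\nu'=|C_{a'}|$. Contentment under cls reads $(i+\tau)(2\nu'-i')\ge i'(2\nu-i)$. This implies $(i+\tau)\nu'\ge i'\nu$, which is contentment under mfu. That in turn gives
$$\frac{i'}{p_{a'}}\le\frac{i+\tau}{p_a}\Big(1+\frac1\nu\Big)\le\frac i{p_a}+\kappa(2\tau+1),$$
and (3) follows. We call the quantity $3\kappa\tau$ the *tolerance* of $v$.

Call a set $K$ *mixed* if it meets every cluster. We use two facts.

- **(F1)** Always $\|z(K)\|\le\kappa|K|$. If $\|z(K)\|<|K|$, then $K$ is mixed, because a missed cluster gives a coordinate equal to $-|K|$.
- **(F2)** Suppose the nodes of a mixed set have identical neighborhoods and tolerance at most $\Gamma$. Then their common vector $h$ has $\|h\|\le\Gamma$. Indeed, every coordinate is within $\Gamma$ of the largest, and the mean is zero.

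Take a large integer $\Gamma\ge3\kappa$ and put $\Lambda=8\kappa\Gamma$. A *class* is an independent set, and to *join* two sets is to add all edges between them. A *chain with $\ell$ blocks* is a sequence of classes $K_0,\dots,K_{4\ell}$, with consecutive classes joined. Its blocks are $K_1,\dots,K_4$, then $K_5,\dots,K_8$, and so on. Write $z_i=z(K_i)$ and $z_{4\ell+1}=0$.

**Lemma 4.1.** *Let $f_1,\dots,f_{4\ell}$ be vectors that are constant on each block. Suppose that for $1\le i\le4\ell$,*
$$K_i\text{ mixed}\ \Longrightarrow\ \|z_{i-1}+z_{i+1}+f_i\|\le\Lambda.\tag{4}$$
*Put $J=\max\{\|z_0\|,\|z_1\|\}+\max_i\|f_i\|+2\ell\Lambda$, and suppose $|K_i|>J$ for all $i\ge1$. Then all these $K_i$ are mixed, $\|z_i\|\le J$, and $\|z_1\|\le2\ell\Lambda$.*

*Proof.* Without error terms, (4) gives
$$z_2=-z_0-f_1,\qquad z_3=-z_1-f_1,\qquad z_4=z_0,\qquad z_5=z_1,$$
and the same pattern repeats in each block. Each $z_i$ collects at most $2\ell$ errors of norm at most $\Lambda$. So if $K_1,\dots,K_{i-1}$ are mixed, then $\|z_i\|\le J$, and $K_i$ is mixed by (F1). Finally, $0=z_{4\ell+1}$ is within $2\ell\Lambda$ of $z_1$. □

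Let $Q=2^r$ be the least power of $4$ exceeding $32\kappa\Lambda^2$, so that $Q=\Theta(\Gamma^2)$. Both graphs will have $Q$ *observed* blocks, indexed by $\beta\in\mathbb F_2^r$. They will also have $Q-1$ nodes called *observers*, indexed by the nonzero $j\in\mathbb F_2^r$. Observer $j$ is joined to all four classes of block $\beta$ when $j\cdot\beta=1$. Put
$$f^\beta=\sum_{j:\,j\cdot\beta=1}y_j,$$
and let $z^\beta$ be the sum of $y_v$ over the nodes of block $\beta$.

**Lemma 4.2.** *Suppose $\|z^\beta+2f^\beta\|\le2\Lambda$ for every $\beta$. Then some observer $j$, lying in cluster $C_a$ say, has $\sum_{\beta:\,j\cdot\beta=1}z^\beta(a)<-\Lambda^2$.*

*Proof.* Use the inner product $\langle f,f'\rangle=\sum_ap_af(a)f'(a)$, with norm $|\cdot|$. For $j\in C_a$ we have $|y_j|^2=1/p_a-1\ge\delta$, and $\langle y_j,z\rangle=z(a)$ whenever $z$ has mean zero.

Each observer sees $Q/2$ blocks, and any two observers see $Q/4$ blocks in common. Therefore
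$$\omega^2:=\frac1Q\sum_\beta|f^\beta|^2=\frac14\Big(\sum_j|y_j|^2+\Big|\sum_jy_j\Big|^2\Big)\ge\frac{\delta Q}8>4\Lambda^2 .$$
If the conclusion fails, then summing over the observers and using Cauchy–Schwarz gives
$$-Q\Lambda^2\le\sum_\beta\langle f^\beta,z^\beta\rangle\le-2Q\omega^2+2Q\Lambda\omega .$$
This is false for $\omega>2\Lambda$. □

If an observed block satisfies (4) with $f_i=f^\beta$ and its classes are mixed, then adding (4) for its two middle classes gives the hypothesis of Lemma 4.2. It remains to force all observed classes to be mixed.

*Part (a).* Put $A=256\kappa^3\Gamma Q$. Take one chain with $Q$ blocks, all observed, with $|K_0|=A/(4\kappa)$ and all other classes of size $A$. Divide $K_0$ into groups of $2\Gamma$ nodes. Join each group to its own $w=48\kappa^2\Gamma Q$ new nodes, and call all these new nodes the *crowd*.

The crowd has $6\kappa QA$ nodes, and there are at most $6QA$ other nodes. We have $n=\Theta(\Gamma^5)$ and $d=\Theta(\Gamma^3)$, and all nodes except the observers have degree $O(\Gamma^3)$. So for small $c$, a clustering as in (a) has tolerance at most $\Gamma^2$ at the observers and at most $\Gamma$ elsewhere.

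Fewer than $\delta n$ nodes lie outside the crowd, so the crowd is mixed. A crowd node in $C_a$ with no neighbor in $C_a$ would have $h_v(a)=-2\Gamma$, contrary to (3). Hence $K_0$ is mixed.

For $v\in K_0$ we have $\|h_v-z_1\|\le\kappa w$. Applying (3) to one node of $K_0$ from each cluster gives $\|z_1\|\le\Gamma+2\kappa w$. Also $\|z_0\|\le A/4$ and $\|f^\beta\|\le\kappa Q$.

Condition (4) holds by (F2), and Lemma 4.1 applies with
$$J\le114\kappa^3\Gamma Q<A/2.\tag{5}$$
So all observed classes are mixed. Lemma 4.2 now gives an observer $j\in C_a$ with $h_j(a)<-\Lambda^2<-\Gamma^2$, contrary to (3).

*Part (b).* A single chain accumulates errors of order $Q\Gamma$, which is too much here. We use $L=\sqrt Q$ short chains and insulate them from one another. Put $A=\kappa Q+2L\Lambda+2\Gamma^2=\Theta(\Gamma^2)$. Besides the observers, the graph has the following parts.

1. A *spine*: an unobserved chain $U_0,\dots,U_L$, with $|U_0|=A$ and all other classes of size $3\kappa A$.
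2. For $1\le i\le L$, a *gate* $S_i$ joined to $U_i$, and a *pin* $B_i$ joined to $S_i$. Both are classes of size $9\kappa^2A$.
3. For $1\le i\le L$, a *tooth*: a chain with $K_0=S_i$ and $L$ observed blocks, whose classes have size $27\kappa^3A$.
4. A class $Z$ of $2\Gamma$ nodes, joined to every node outside $Z\cup U_0$.
5. An *apex*, joined to every other node, which makes the diameter two.
6. A *crowd*, $\kappa$ times as large as the rest of the graph, adjacent only to $Z$ and the apex.

Now $n=\Theta(\Gamma^4)$ and $d=\Theta(\Gamma^2)$. Apart from $Z$, the apex and the observers, all nodes have degree $O(\Gamma^2)$. For small $c$, a clustering as in (b) has tolerance at most $\Gamma^2$ at these exceptional nodes and at most $\Gamma$ elsewhere.

Together, $Z$ and the apex contribute a vector of norm at most $3\kappa\Gamma$ to any $h_v$. So (F2) gives:

$(*)$ If a class from items 1–3 is mixed, then the sum of $y_u$ over its neighbors, excluding $Z$ and the apex, has norm at most $\Lambda/2$.

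As before, the crowd is mixed. If $Z$ missed $C_a$, a crowd node in $C_a$ would have $h_v(a)\le-2\Gamma+\kappa<-\Gamma$. So $Z$ is mixed.

The utility enters at the next step. Since the $p_a$ are the true cluster proportions, *the vectors $y_v$ sum to zero over the whole graph*. The nodes of $Z$ therefore have $h_v=-z(Z)-z(U_0)$. By (F2),
$$\|z(U_0)\|\le\Gamma^2+2\kappa\Gamma<A .$$
Thus $U_0$ is mixed, and $(*)$ gives $\|z(U_1)\|\le\Lambda/2$.

Suppose $U_i$ is mixed, where $i\ge1$. By $(*)$ and (F1),
$$\|z(S_i)\|\le6\kappa^2A+\Lambda<|S_i|,$$
so $S_i$ is mixed. Write $z_0,z_1,\dots$ for the vectors of the $i$th tooth. Applying $(*)$ to $S_i$ gives
$$\|z(U_i)+z(B_i)+z_1\|\le\Lambda/2 .\tag{6}$$
Hence $\|z_1\|\le13\kappa^3A$, while $\|z_0\|\le9\kappa^3A$. Lemma 4.1 applies to the tooth with $J\le14\kappa^3A$. It shows that all classes of the tooth are mixed and that $\|z_1\|\le A$.

Returning to (6), we get
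$$\|z(B_i)\|\le3\kappa^2A+A+\Lambda<|B_i| .$$
So the pin is mixed, and $(*)$ applied to the pin gives $\|z(S_i)\|\le\Lambda/2$. The errors accumulated along the tooth thus do not reach the spine.

It follows that the spine satisfies (4) with $f_i=0$. Lemma 4.1 applies to it with $J\le2A$. So every $U_i$ is mixed, and hence so is every observed class. Lemma 4.2 gives an observer $j\in C_a$ with
$$h_j(a)<-\Lambda^2+3\kappa\Gamma<-\Gamma^2,$$
contrary to (3).

*Part (c).* Let $T_v=\sum_u\mathrm{dist}(v,u)\ge n-1$, and let $o$ be a node minimizing $T_o$. Sort the nodes by distance from $o$. Cut the list into consecutive groups of $k$, the last possibly smaller. Independently for each group, send its nodes to distinct clusters uniformly at random. The cluster sizes then differ by at most one.

By Hoeffding's inequality, with high probability every $\deg_{C_a}(v)$ is within $O(\sqrt{\deg(v)\log n})$ of $\deg(v)/k$.

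For the denominators of cls, write $\mathrm{dist}(v,u)=\mathrm{dist}(o,u)+\xi_u$. By the triangle inequality,
$$|\xi_u|\le\mathrm{dist}(v,o)\le(T_v+T_o)/n\le2T_v/n .$$
With high probability, for all $v$ and $a$, the sum of $\xi_u$ over $C_a$ is within $O(T_v\sqrt{\log n/n})$ of its mean. Because of the sorting, the sum of $\mathrm{dist}(o,u)$ over $C_a$ is always within
$$2\max_u\mathrm{dist}(o,u)\le2\sqrt{2T_o}=O(T_v/\sqrt n)$$
of its mean.

So for each $v$ the numbers $\pi(v,C_a)$ agree up to a factor $1+O(\sqrt{\log n/n})$. The same is clear for mfu and $D$. This factor costs a credit of $O(\deg(v)\sqrt{\log n/n})=O(\sqrt{\deg(v)\log n})$. □

*Note:* The proof of (b) also applies to $D$ if all clusters must have exactly the same size; enlarge the crowd so that $k$ divides $n$. Some freedom in the cluster sizes is therefore necessary for the cube-root law.

## 5 THE TRADE-OFF WITH QUALITY

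We measure quality by the fraction of edges cut. For an integer $R\ge1$, call a partition of the nodes *$R$-fine* if each part has at most $n/R$ nodes and spans at most $m/R$ edges.

**Theorem 5.1.** *(a) In the setting of Theorem 3.1, suppose some $R$-fine partition cuts a fraction $\varphi$ of the edges. Then the clustering in that theorem can be chosen to cut at most a fraction $2\varphi+O(d/(\gamma R))$.*

*For every $k\ge2$ and $0<\delta<1/k$ there is $c>0$ such that, for all integers $\gamma,\ell\ge1$:*

*(b) Some graph with $d=\Theta(\gamma\ell)$ has, for each $R\le\ell$, an $R$-fine partition cutting a fraction $O(R/\ell)$. Yet every $\delta$-balanced $k$-clustering of it that is stable for $D$ with credit $\gamma$ cuts a fraction at least $c$.*

*(c) For every $R$, some graph with $d=\Theta(\gamma\ell)$ has an $R$-fine partition cutting a fraction $O(1/\ell)$. Yet every $\delta$-balanced $k$-clustering of it that is stable for mfu or cls with credit $\gamma$ cuts a fraction at least $c$.*

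*Proof.* For (a), consider the points of $P$ that are constant on each part of the partition. They form a product of simplices, whose $N$-skeleton is $(N-1)$-connected. The free $N$-dimensional complex $X^*$ therefore maps equivariantly into this skeleton, by extension over one orbit of simplices at a time.

At each point of the skeleton, at most $N$ parts are undecided. Hence
$$c^*\ge m+\frac{\lambda n}2-\varphi m-\frac NR\Big(m+\frac{\lambda n}2\Big).$$
The point $x$ rounded in Section 3 has $F_0(x)\ge c^*-1$. So the expected number of edges cut is at most
$$m+\frac{\lambda n}2-F_0(x)\le\varphi m+O(Mm/R),$$
where we used $\lambda n=O(m)$ and $R\le n\le2m$. By Markov's inequality, the cut is at most twice this bound with probability at least $1/2$. The rounding succeeds with probability at least $3/4$, so both events can occur together.

For (b), put $\Gamma=3\kappa\gamma$. Take the graph of Theorem 4.1(a) with $Q$ replaced by $\ell$ and with no observers. Then $A=\Theta(\gamma\ell)$, $m=\Theta(\ell A^2)$ and $d=\Theta(A)$. The crowd meets $O(A^2)$ edges.

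Make each crowd node a part, and cut the chain into runs of $\lfloor\ell/R\rfloor$ classes, the last possibly shorter. This partition is $R$-fine and cuts $O(RA^2)$ edges.

In a stable balanced clustering, (5) gives $\|z_i\|<A/2$ for all $i\ge1$. Each of these classes then has at least $\delta A/2$ nodes in every cluster. So at least a fraction $\delta/2$ of the edges between them is cut.

For (c), keep $\Gamma=3\kappa\gamma$ and let $A$ be very large. Take the graph of Theorem 4.1(b) without observers, gates, pins or teeth. Give the spine $R\ell$ blocks, with all classes of size $A$, and give the crowd $\lceil RA^2/\Gamma\rceil$ nodes. Then $m=\Theta(R\ell A^2)$ and $d=\Theta(\gamma\ell)$.

Cut the spine into runs of $\ell$ classes, the last possibly shorter, and make every other node a part. This partition is $R$-fine and cuts $O(RA^2)$ edges.

In a stable balanced clustering, the earlier argument gives $\|z(U_0)\|,\|z(U_1)\|=O(\Gamma)$. Lemma 4.1 then gives $\|z(U_i)\|=O(R\ell\Gamma)<A/2$ for all $i$. We conclude as in (b). □

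## 6 DISCUSSION

For balanced clusterings with a prime-power number of clusters, the worst case favors the simplest of the three utilities. The degree utility has stability exponent $1/3$, and it admits stable clusterings of good quality whenever the graph has sufficiently fine cluster structure. The two normalized utilities have exponent $1/2$ and no such guarantee. This does not conflict with the experiments in [15], since our hard instances are specially built.

Three questions remain open. First, when $k$ is not a prime power, beginning with $k=6$, our results only place the exponent of $D$ between $1/3$ and $1/2$. Second, we do not know whether the logarithm in the cube-root bound can be removed. Third, Theorem 3.1 is an existence result, and we do not know whether its clustering can be found in polynomial time or reached by a natural dynamics.

## REFERENCES

[1] A. Ban and N. Linial. Internal partitions of regular graphs. *Journal of Graph Theory*, 83, 2016.

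[2] C. Bazgan, J. Chlebíková, and C. Dallard. Graphs without a partition into two proportionally dense subgraphs. *Information Processing Letters*, 155, 2020.

[3] B. Bollobás and A. D. Scott. Problems and results on judicious partitions. *Random Structures & Algorithms*, 21, 2002.

[4] A. Deligkas, E. Eiben, S. D. Ioannidis, D. Knop, and Š. Schierreich. Balanced and fair partitioning of friends. In *AAAI*, 2025.

[5] E. Elkind, A. Fanelli, and M. Flammini. Price of Pareto optimality in hedonic games. *Artificial Intelligence*, 288, 2020.

[6] A. C. Lazer and S. Solimini. Nontrivial solutions of operator equations and Morse indices of critical points of min-max type. *Nonlinear Analysis*, 12, 1988.

[7] L. Li, E. Micha, A. Nikolov, and N. Shah. Partitioning friends fairly. In *AAAI*, 2023.

[8] J. Ma and H. Wu. Bisections of graphs under degree constraints. *Advances in Combinatorics*, 2026. arXiv:2504.15096.

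[9] L. Mazurowski and X. Zhou. The half-volume spectrum of a manifold. arXiv:2302.07722, 2023.

[10] G. Monaco, L. Moscardelli, and Y. Velaj. Stable outcomes in modified fractional hedonic games. *Autonomous Agents and Multi-Agent Systems*, 34, 2020.

[11] M. Olsen. A general view on computing communities. *Mathematical Social Sciences*, 66, 2013.

[12] M. Özaydin. Equivariant maps for the symmetric group. Preprint, University of Wisconsin–Madison, 1987.

[13] N. Shah and V. Viswanathan. Improved fair graph partitions. arXiv:2605.03238, 2026.

[14] J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289, 1985.

[15] A.-A. Stoica and C. Papadimitriou. Strategic clustering. Manuscript.

[16] M. Struwe. The existence of surfaces of constant mean curvature with free boundaries. *Acta Mathematica*, 160, 1988.

[17] A. Yu. Volovikov. On a topological generalization of the Tverberg theorem. *Mathematical Notes*, 59, 1996.
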